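\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\av}{\mathrm{av}}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Median Matrix Completion: from Scratch to Optimality\\ in Log-Star Many Refinements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a bounded low-rank median matrix from $N$ noisy entries, when the noise law is unknown and may have no moments. Liu, Mao and Wong (2020) reduce this problem to a sequence of least squares fits on pseudo data. Their guarantee needs a consistent initial estimator, describes a doubly exponential convergence, and ends a logarithmic factor above the minimax rate. We construct pseudo data from the empirical characteristic function of the residuals, for which the initial error is divided by a tower of exponentials whose height is the number of fits. No initial estimator is needed. For rank $r$ and dimensions summing to $n$, one fit gives mean squared error $(rn/N)\log^2(N/n)$, two fits already improve on the limiting rate of the earlier theorem, and $\log^*(N/n)$ fits give the minimax rate $rn/N$. We also attain this rate in $O(Nr\log N)$ operations, with no assumption on singular values or singular vectors.
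\end{abstract}

\section{Introduction}

Matrix completion (MC) asks for a large matrix $A_\star\in\R^{n_1\times n_2}$ of low rank, given a small number of noisy entries. In the trace regression formulation, the data are $N$ independent copies $(X_k,Y_k)$ of a pair
\begin{equation}\label{model}
Y=\mathrm{tr}(X^{\rm T}A_\star)+\epsilon ,
\end{equation}
where the random matrix $X$ has one entry equal to one and all others equal to zero. Large data sets contain gross errors, so it is natural to assume only that $\epsilon$ has median zero. Most fast MC algorithms, however, are built for the quadratic loss, which is unusable under such noise. This paper asks how many least squares fits are needed to estimate the median matrix optimally. Throughout, $n=n_1+n_2$, and $1\le r\le\min(n_1,n_2)$ is a bound on the rank of $A_\star$.

\subsection{Related Work}

For matrices with bounded entries, the mean squared error per entry cannot be of smaller order than $rn/N$, even under Gaussian noise \cite{KLT}. The nuclear norm penalized absolute deviation estimator attains $rn\log(n)/N$ \cite{ACL,EG}, but it requires a large non-smooth optimization.

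The closest work to ours is that of Liu, Mao and Wong \cite{LMW}, who build on \cite{CLMY}. They start from a consistent estimator, obtained by absolute deviation fits on blocks. They then fit penalized least squares repeatedly to Newton-type pseudo data. Their main result, Theorem 2 of \cite{LMW}, states that the effect of the initial error decays doubly exponentially in the number of fits, down to the rate
\begin{equation}\label{old}
\max\Big\{\sqrt{\frac{\log n}{N}},\ \frac{rn\log n}{N}\Big\}.
\end{equation}
From a slowly converging start this takes about $\log\log(N/n)$ fits.

Sharper rates are known when the noise has moments. Logarithmic factors were removed for bounded noise in \cite{Klopp}. Liu and Weng \cite{LW} removed them for the Huber estimator under finite variance, provided $N\gtrsim\min(n_1,n_2)\log^4n$. Wang and Fan \cite{WF} obtain an error proportional to the noise level by gradient descent. They assume finite variance, incoherence and a large smallest singular value, and their sample size grows with the condition number. Sub-gradient methods for robust low-rank regression are studied in \cite{SLCX}.

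Transforming the responses before a least squares or spectral step is a familiar device. Truncation \cite{FWZ,Minsker} uses moments to control its bias. The score transform of \cite{MRY} is designed for matrices with vanishing entries. Our transform draws on deconvolution \cite{SC} and on Richardson extrapolation. Characteristic functions and extrapolation have been used in other robust estimation problems, in \cite{Bahmani} and \cite{Forneron} respectively.

\subsection{Our Goal and Contributions}

We keep the model of \cite{LMW} and its least squares program, and change the pseudo data.

\begin{enumerate}
\item After $T$ refinements, the initial error is divided by a tower of $T$ exponentials (Theorem \ref{main}). The start may be the zero matrix, so no absolute deviation problem is ever solved.
\item Two refinements from zero give a rate of smaller order than \eqref{old}. With $\log^*(N/n)$ refinements the rate is $rn/N$, with exponentially small failure probability and no logarithmic condition on $N$ (Corollary \ref{cor}). The noise needs neither a density nor symmetry.
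\item Each fit can be replaced by one approximate singular value decomposition of a sparse matrix. This gives the minimax rate in $O(Nr\log N)$ operations (Theorem \ref{fast}). A variant with more rounds and the same total cost allows the noise law to vary between entries.
\end{enumerate}

Some change to the method of \cite{LMW} is necessary. Proposition \ref{counter} shows that their bound does not hold for every initial estimator allowed by their conditions. Our proofs do not use that bound.

\section{Model and Algorithms}

\subsection{The Centered Matrix}

Write $A(X)=\mathrm{tr}(X^{\rm T}A)$, and let $\pi_{ij}$ be the probability that $X$ selects the entry $(i,j)$. Let $\mathcal B(a)$ be the set of $n_1\times n_2$ matrices with entries in $[-a,a]$. We always assume $A_\star\in\mathcal B(a)$. To \emph{clip} a matrix at $a$ is to project each entry onto $[-a,a]$.

The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. We also put
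\[
\|A\|_\av=\|A\|_F/\sqrt{n_1n_2},\qquad \|A\|_\Pi=\{\E A(X)^2\}^{1/2}.
\]
Let $\one$ be the matrix of ones, and define
\[
\mu_\star=\E A_\star(X),\qquad A_\circ=A_\star-\mu_\star\one .
\]
Then $A_\circ\in\mathcal B(2a)$ has rank at most $r+1$. The refinements estimate $A_\circ$. A single sample median at the end estimates $\mu_\star$.

\subsection{The Idea of Refinement}\label{sec:pseudo}

Let $B\in\mathcal B(2a)$ be the current estimate. Let $D=A_\star-B-\E\{(A_\star-B)(X)\}\one$ be its centered error, and let $\varphi$ be the characteristic function of the residual $Y-B(X)$. If $\epsilon$ is independent of $X$ and $\varphi(\omega)\neq0$, then
\begin{equation}\label{cancel}
\frac{\E[e^{\ii\omega(Y-B(X))}\mid X]}{\varphi(\omega)}=\frac{e^{\ii\omega D(X)}}{\E e^{\ii\omega D(X)}} .
\end{equation}
The noise law has cancelled. Since $D$ is bounded, the right side is analytic near $\omega=0$, however heavy the tails of $\epsilon$ are. Its derivative at zero is $\ii D(X)$, which is the correction we want. We recover this derivative by extrapolation from finitely many frequencies.

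Fix a scale $b\ge a$ and an integer order $p\ge1$. For $j=1,\dots,p$, put
\[
\omega_j=\frac{2j-1}{48pb},\qquad w_j=\prod_{l\ne j}\frac{\omega_l^2}{\omega_l^2-\omega_j^2}.
\]
On a \emph{calibration batch} of $m$ observations, let $\wh\mu$ be the average of $B(X_k)$ and let $\check\varphi_j$ be the average of $e^{\ii\omega_j(Y_k-B(X_k))}$. Let $\wh\varphi_j$ be the projection of $\check\varphi_j$ onto the half-plane $\{\mathrm{Re}\,z\ge1/4\}$. The pseudo response of a new observation is
\begin{equation}\label{pseudo}
\wt Y=B(X)-\wh\mu+\sum_{j=1}^p\frac{w_j}{\omega_j}\,\mathrm{Im}\,\frac{e^{\ii\omega_j(Y-B(X))}}{\wh\varphi_j}.
\end{equation}

\medskip
\noindent\textbf{Algorithm 1.} The inputs are $a$, $b$, a matrix $\wh B^{(0)}\in\mathcal B(2a)$, an integer $T\ge1$ with $2^{T+2}\le N$, orders $p_t$ and penalties $\lambda_t$.
\begin{enumerate}
\item For $t=1,\dots,T$, take two unused batches, each of size $m_t=\lfloor2^{t-T-3}N\rfloor$. Calibrate \eqref{pseudo} on the first, with $B=\wh B^{(t-1)}$ and $p=p_t$. On the second, compute
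\begin{equation}\label{LS}
\wh B^{(t)}\in\mathop{\arg\min}_{B\in\mathcal B(2a)}\ \frac1{m_t}\sum_k\big(\wt Y_k-B(X_k)\big)^2+\lambda_t\|B\|_* .
\end{equation}
\item At least $N/2$ observations remain. Let $\wh c$ be a sample median of their residuals $Y_k-\wh B^{(T)}(X_k)$.
\item Output $\wh A^{(T)}$, the matrix $\wh B^{(T)}+\wh c\,\one$ clipped at $a$.
\end{enumerate}

\subsection{A Spectral Refinement}\label{sec:svd}

The following step is a cheaper substitute for \eqref{LS}. Its inputs are $m$ pairs $(X_k,\zeta_k)$, an integer $s\ge2$ and a clipping level. Put $d=\overline c\,mn/(n_1n_2)$, with $\overline c$ as in Condition (C1) below.
\begin{enumerate}
\item Form $M=(n_1n_2/m)\sum_k\zeta_kX_k$. Set to zero every row and column that contains more than $8d$ observations, and call the result $M'$.
\item Draw a standard Gaussian $n_2\times2s$ matrix $\Omega$ and put $q=\lceil2\log n\rceil$. Let $P$ be the orthogonal projector onto the range of $(M'M'^{\rm T})^qM'\Omega$. If $2s>\min(n_1,n_2)$, use the range of $M'$ instead.
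\item Output $PM'$, clipped at the given level.
\end{enumerate}
The trimming follows \cite{FO,KMO}, and the range finder is that of \cite{HMT}. The step costs $O((m+n)s\log n+ns^2)$ arithmetic operations. We store $PM'$ in factored form and clip on evaluation, so an entry of the output costs $O(s)$ operations.

\section{Theoretical Guarantee}

We use the following conditions.

\medskip
\noindent\textbf{(C1)} There are $\underline c,\overline c>0$ such that $\underline c\le n_1n_2\pi_{ij}\le\overline c$ for all $i,j$.

\smallskip
\noindent\textbf{(C2)} The noise $\epsilon$ is independent of $X$, and $\Pr(|\epsilon|\le\sigma)\ge3/4$ for some $\sigma>0$.

\smallskip
\noindent\textbf{(C3)} For some $\nu\ge1$, the distribution function $F$ of $\epsilon$ satisfies
\[
\frac{|u|}{\nu\sigma}\le\Big|F(u)-\frac12\Big|\le\frac{\nu|u|}{\sigma}\qquad\text{for }|u|\le\sigma .
\]

Condition (C1) is the sampling condition of \cite{LMW}. Every noise law admits a finite $\sigma$. Condition (C3) holds for some $\nu$ whenever $F(0)=1/2$ and $F$ has a positive finite derivative at zero. Hence every noise law allowed in \cite{LMW} is covered. Unless stated otherwise, constants depend only on $\underline c$ and $\overline c$.

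For $Q\ge1$, define the iterated logarithms
\[
L_0(Q)=Q,\qquad L_t(Q)=\max\{1,\log L_{t-1}(Q)\},\qquad \log^*Q=\min\{t\ge1:L_t(Q)=1\}.
\]

\begin{thm}[Repeated refinement]\label{main}
There are constants $\kappa,C_\lambda,C$ with the following property. Assume (C1) and (C2), and let $b\ge\max(a,\sigma)$, $Q\ge1$ and $x>0$. Run Algorithm 1 from any fixed $\wh B^{(0)}\in\mathcal B(2a)$, with
\[
p_t=\lceil\kappa L_t(Q)\rceil,\qquad \lambda_t=C_\lambda\,p_tb\sqrt{\frac{n}{n_1n_2m_t}} .
\]
Put
\[
\mathcal E=\frac{\|\wh B^{(0)}-A_\star\|_\av}{Q}+b\,L_T(Q)\sqrt{\frac{rn+x}{N}} .
\]
(i) With probability at least $1-4e^{-x}$, we have $\|\wh B^{(T)}-A_\circ\|_\av\le C\mathcal E$.

\noindent(ii) If (C3) also holds, then with probability at least $1-6e^{-x}$ we have $\|\wh A^{(T)}-A_\star\|_\av\le C\nu^2\mathcal E$.
\end{thm}

If $Q$ is obtained by applying the exponential function $T$ times to $1$, then $L_T(Q)=1$. So the initial error is divided by a tower of height $T$, while the statistical term has the optimal order. Part (i) shows that $A_\star$ can be estimated up to an additive constant under any independent noise. Condition (C3) serves only to find that constant.

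Taking $\wh B^{(0)}=0$, $Q=N/n$ and $x=rn$ gives the next result. Its tuning does not involve $r$.

\begin{cor}[No initial estimator]\label{cor}
Assume (C1)--(C3), $b\ge\max(a,\sigma)$ and $N\ge\max(n,32)$. For each $1\le T\le\log^*(N/n)$, with probability at least $1-6e^{-rn}$,
\[
\frac{\|\wh A^{(T)}-A_\star\|_F^2}{n_1n_2}\le C\nu^4b^2\,L_T(N/n)^2\,\frac{rn}{N}.
\]
For $T=\log^*(N/n)$ the bound is $C\nu^4b^2rn/N$.
\end{cor}

Fix $a$, $b$ and the noise law, and let $n\to\infty$. The rate for $T=2$ is then of smaller order than \eqref{old}. Indeed, if $N\le n^5$, then $L_2(N/n)^2=o(\log n)$. If $N>n^5$, then $rn\le N^{2/5}$ and our rate is $o(N^{-1/2})$.

The final rate is optimal in $r$, $n$ and $N$. For uniform sampling, $\mathcal N(0,\sigma^2)$ noise and $N\ge rn$, every estimator has mean squared error at least $c\min(a,\sigma)^2rn/N$, with probability bounded away from zero, for some matrix in $\mathcal B(a)$ of rank at most $r$ \cite[Section 5]{KLT}.

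The scale $b$ can be chosen from the data. Take $a$ plus the empirical $7/8$-quantile of $|Y|$ on a separate batch of size $m$. By Hoeffding's inequality, with probability at least $1-2e^{-m/128}$, this number is at least the $3/4$-quantile of $|\epsilon|$ and at most $2a$ plus its $15/16$-quantile.

\medskip
We turn to running time. The next condition allows the noise law to depend on the entry.

\medskip
\noindent\textbf{(C4)} There are $0<\gamma\le\Gamma$ such that the distribution function $F_{ij}$ of $\epsilon$, given that $X$ selects $(i,j)$, satisfies $\gamma|u|\le|F_{ij}(u)-1/2|\le\Gamma|u|$ for $|u|\le2a$.

\medskip
In \cite{LMW} the noise has median zero and a $C_L$-Lipschitz density that is at least $c$ on $[-2a,2a]$. This implies (C4) with $\gamma=c$ and $\Gamma=\sqrt{C_L}$.

\begin{thm}[Nearly linear time]\label{fast}
Assume (C1) and $N\ge\max(rn,32)$, and let $r$ be known.

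\noindent(i) Assume (C2) and (C3), let $b\ge\max(a,\sigma)$, and let the $\pi_{ij}$ be known. Put $Q=N/(rn)$. For each $1\le T\le\log^*Q$, Algorithm 1 with \eqref{LS} replaced by one spectral step satisfies
\[
\E\|\wh A^{(T)}-A_\star\|_\av\le C\nu^2b\,L_T(Q)\sqrt{rn/N}.
\]
(ii) Assume (C4). There is an estimator $\wh A$ that uses $a,\underline c,\overline c,\gamma,\Gamma$, but not the $\pi_{ij}$, and satisfies
\[
\E\|\wh A-A_\star\|_\av\le C'(a+1/\Gamma)\sqrt{rn/N}.
\]
Both estimators are computed, in factored form, with $O(Nr\log N)$ arithmetic operations and evaluations of elementary functions. In (ii), the constants also depend on $\gamma/\Gamma$.
\end{thm}

The tuning in (i) and the estimator in (ii) are specified in the proof. The latter uses damped sign updates on geometrically growing batches, in the spirit of the multi-stage methods of \cite{ANW,JKT}, and an inflated rank as in \cite{JTK}. Unlike the bound of Theorem \ref{main}, its bound does not involve the quantile $\sigma$.

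Two further results explain our choice of pseudo data. From an initial estimator $\wh A_0$, the refinement of \cite{LMW} solves penalized least squares over $\mathcal B(a)$ with the responses
\begin{equation}\label{newton}
\wh A_0(X_k)-\wh f(0)^{-1}\big(\mathbb I[Y_k\le\wh A_0(X_k)]-1/2\big).
\end{equation}
Here $\wh f(0)$ is a kernel estimate of the noise density, computed from the residuals with bandwidth of order $\|\wh A_0-A_\star\|_\av$. Their Condition (C5) asks only that this initial error tend to zero.

\begin{prop}\label{counter}
There is a sequence of problems satisfying the conditions of Theorem 2 of \cite{LMW}, with $n_1=n_2$, $N=n_1^2$ and rank one, for which the following holds. The bound stated there for one refinement is $O_P(\log n_1/n_1)$. Yet, for any penalty, the refined estimator satisfies $\|\wh A-A_\star\|_\av^2\ge n_1^{-1/2}/128$ with probability at least $3/4-o(1)$.
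\end{prop}

In this example the initial error is small on average but of constant size on a few rows, where a local linearization is inaccurate. The proposition concerns general initial estimators, and says nothing about the particular block estimator of \cite{LMW}.

We therefore want pseudo data that are nearly unbiased over the whole range of possible errors. Lemma \ref{key} below achieves relative bias $\rho$ with responses of size $O(\log(1/\rho))$. This size is optimal up to a factor $\log\log(1/\rho)$, even when the noise law is known.

\begin{prop}\label{lower}
Let $\epsilon$ have density $(1-\cos u)/(\pi u^2)$. Suppose that $\psi$ is measurable, $|\psi|\le K$, and $|\E\psi(\theta+\epsilon)-\theta-c|\le\rho$ for some $c\in\R$ and all $|\theta|\le1$. Then $\rho\ge\frac12\{e(K+2)\}^{-e^2(K+2)}$.
\end{prop}

\subsection{Main Lemma and Proof Outline}

\begin{lem}\label{key}
Assume (C2), let $b\ge\max(a,\sigma)$, and fix $B\in\mathcal B(2a)$. The pseudo response \eqref{pseudo} satisfies $|\wt Y|\le324pb$. Given the calibration batch, $\E[\wt Y\mid X]=(A_\circ+R)(X)$ for a matrix $R$ with
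\[
\|R\|_\Pi\le8\cdot3^{-p}\min_{c\in\R}\|A_\star-B-c\one\|_\Pi+V .
\]
Here $V\ge0$ is a function of the calibration batch. For an absolute constant $C$ and all $x>0$,
\[
\E V\le Cpb/\sqrt m,\qquad \Pr\big(V>Cpb\sqrt{(1+x)/m}\big)\le e^{-x}.
\]
\end{lem}

Each round is thus a regression with bounded responses and a small misspecification $R$. Lemma \ref{ls} shows that least squares pays only a constant multiple of $\|R\|_\Pi$ for it, and has no logarithm in its stochastic term. The errors $e_t$ therefore obey
\[
e_t\lesssim3^{-p_t}e_{t-1}+p_tb\sqrt{rn/m_t}.
\]
If $e_{t-1}$ is $L$ times the optimal error, an order $p_t\asymp\log L$ reduces this factor to about $\log L$. Iteration gives Theorem \ref{main}. Lemma \ref{svd} plays the role of Lemma \ref{ls} for the spectral step.

\section{Conclusion}

Under unknown independent noise, $\log^*(N/n)$ ordinary least squares fits estimate the median matrix at the minimax rate, and the same rate is attainable in nearly linear time. The results are theoretical: the constants are not optimized and we report no experiments. The bounds scale with $\max(a,\sigma)$, so they do not replace the small-noise bounds available for incoherent matrices \cite{WF}. Proposition \ref{lower} limits a single transform only. Whether a bounded number of fits can attain the minimax rate remains open.

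\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{key}]
\emph{Size.} Since $(2l-1)^2-(2j-1)^2=4(l-j)(l+j-1)$, we have
\[
(2j-1)|w_j|=\frac{\{(2p-1)!!\}^2}{4^{p-1}(p-j)!\,(p+j-1)!}.
\]
This decreases in $j$. Also $w_1=\prod_{l=2}^p\{1+1/(4l(l-1))\}\le e^{1/4}$. Hence
\begin{equation}\label{weights}
\sum_j\frac{|w_j|}{\omega_j}\le48pb\,e^{1/4}\sum_{j\ge1}(2j-1)^{-2}\le80pb .
\end{equation}
As $|\wh\varphi_j|\ge1/4$, we get $|\wt Y|\le4a+320pb\le324pb$.

\emph{Calibration.} The residual is at most $4b$ in absolute value with probability at least $3/4$, and $\omega_j\le1/(24b)$. So $\mathrm{Re}\,\varphi(\omega_j)\ge\frac34\cos(1/6)-\frac14\ge\frac14$. Projection onto a half-plane is a contraction, so
\[
|1/\wh\varphi_j-1/\varphi(\omega_j)|\le16|\check\varphi_j-\varphi(\omega_j)| .
\]
Let $\wt Y^o$ be \eqref{pseudo} with $\wh\mu$ and $\wh\varphi_j$ replaced by $\E B(X)$ and $\varphi(\omega_j)$. Then
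\[
|\wt Y-\wt Y^o|\le V:=|\wh\mu-\E B(X)|+16\sum_j\frac{|w_j|}{\omega_j}|\check\varphi_j-\varphi(\omega_j)| .
\]
By \eqref{weights}, $\E V\le Cpb/\sqrt m$, and changing one observation changes $V$ by at most $Cpb/m$. The bounded differences inequality gives the tail bound.

\emph{Bias.} The matrix $D$ of Section \ref{sec:pseudo} has entries bounded by $6b$. It satisfies $\E D(X)=0$ and $\|D\|_\Pi=\min_c\|A_\star-B-c\one\|_\Pi$. Fix an entry $\theta$ of $D$, put $\varrho=1/(12b)$, and let
\[
H(z)=e^{\ii z\theta}\big/\E e^{\ii zD(X)} .
\]
For complex $|w|\le1/2$ we have $|e^w-1|\le1.3|w|$. On $|z|\le\varrho$ the denominator of $H$ therefore has modulus at least $0.35$. So $H$ is analytic on a neighborhood of this disc, and there $|H(z)-1|\le4|z|(|\theta|+\|D\|_\Pi)$.

The function $G(z)=\{H(z)-H(-z)\}/(2\ii z)$ is even and analytic, and $|G|\le4(|\theta|+\|D\|_\Pi)$ on the disc. Moreover $G(0)=\theta$, and $G(\omega)=\mathrm{Im}H(\omega)/\omega$ for real $\omega$. Summing the residues at $0$ and at $\pm\omega_j$ gives
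\[
G(0)-\sum_jw_jG(\omega_j)=\frac1{2\pi\ii}\oint_{|z|=\varrho}\frac{G(z)}{z}\prod_{j=1}^p\frac{\omega_j^2}{\omega_j^2-z^2}\,dz .
\]
Since $\omega_j\le\varrho/2$, each factor of the product has modulus at most $1/3$. Now use \eqref{cancel} and the identity $B-\{\E B(X)\}\one+D=A_\circ$. They give
\[
\big|\E[\wt Y^o\mid X]-A_\circ(X)\big|\le4\cdot3^{-p}\big(|D(X)|+\|D\|_\Pi\big).
\]
Taking $L^2$ norms completes the proof.
\end{proof}

The next lemma adapts the argument of Kahn and Szemer\'edi \cite{FKS} and of Feige and Ofek \cite{FO}. We include a proof because we need rectangular matrices and sampling with replacement.

\begin{lem}\label{trim}
Let $(X_k,\zeta_k)$, $k\le m$, be i.i.d., with $m\ge n$, $|\zeta_k|\le1$ and entry probabilities at most $\overline c/(n_1n_2)$. Let $d=\overline c\,mn/(n_1n_2)$ and $S=\sum_k(\zeta_kX_k-\E\zeta_kX_k)$. Obtain $S'$ from $S$ by setting to zero the rows and columns that contain more than $8d$ observations. Then $\E\|S'\|\le C\sqrt d$. Moreover, any given entry, and any given observation, lies in a deleted row or column with probability at most $n/m$.
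\end{lem}

\begin{proof}
We have $d\ge4m/n\ge4$. The expected number of observations is at most $d/n$ in an entry, and at most $d$ in a row or column. A binomial variable with mean at most $d$ exceeds $7d$ with probability at most $e^{-d}$. Since $7d+1\le8d$ and $2e^{-d}\le n/m$, the last assertion follows.

For each set of rows, take a $1/4$-net of the unit vectors supported on that set, and do the same for columns. A sphere in $\R^l$ has such a net of size at most $9^l$, so there are at most $10^n$ pairs $(x,y)$ in total. Then $\|S'\|\le2\max x^{\rm T}Sy$, the maximum being over net pairs supported on the retained rows and columns.

Call $(i,j)$ \emph{light} if $|x_iy_j|\le\sqrt d/n$, and \emph{heavy} otherwise. The light part of $x^{\rm T}Sy$ is a sum of independent centered terms bounded by $2\sqrt d/n$, with total variance at most $d/n$. By Bernstein's inequality, its maximum over all net pairs has expectation at most $C\sqrt d$. The centering of the heavy part is at most
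\[
\frac dn\sum_{\rm heavy}|x_iy_j|\le\sqrt d\sum_{i,j} x_i^2y_j^2=\sqrt d .
\]
It remains to bound $\sum_{\rm heavy}W_{ij}|x_iy_j|$, where $W_{ij}$ counts the observations at $(i,j)$.

For nonempty sets $I$ of rows and $J$ of columns, let $W(I,J)=\sum_{I\times J}W_{ij}$ and $h(I)=|I|\log(en/|I|)$. Define
\[
Z=\log\Big[1+\sum_{\ell\ge1}\sum_{I,J}\exp\Big\{\ell W(I,J)-e^\ell\frac dn|I||J|-2h(I)-2h(J)-\ell\Big\}\Big].
\]
We have $\E e^{\ell W(I,J)}\le\exp(e^\ell d|I||J|/n)$ and $\sum_Ie^{-2h(I)}\le\sum_{l\ge1}e^{-l}<1$. Jensen's inequality gives $\E Z\le\log2$. By definition, for all $I,J$ and all integers $\ell\ge1$,
\begin{equation}\label{disc}
W(I,J)\le e^\ell\frac dn|I||J|+\frac{2h(I)+2h(J)}{\ell}+1+Z .
\end{equation}

For $s\in\mathbb Z$ let $I_s=\{i:2^{s-1}<\sqrt n|x_i|\le2^s\}$ and $\alpha_s=4^s|I_s|/n$. Define $J_t$ and $\beta_t$ from $y$ in the same way. Then $\sum\alpha_s\le4$ and $\sum\beta_t\le4$. With $\tau=\log_2\sqrt d$, the heavy sum is at most
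\[
\sum_{s+t>\tau}2^{s+t}W(I_s,J_t)/n ,
\]
where only nonempty $I_s$ and $J_t$ are counted.

If $s-t\ge\tau$, then $2^{s+t}\le4^s/\sqrt d$. The rows of $I_s$ are retained, so $\sum_tW(I_s,J_t)\le8d|I_s|$. These pairs contribute at most $32\sqrt d$, and so do the pairs with $t-s\ge\tau$.

The remaining pairs have $g:=\tau-|s-t|>0$ and $v:=s+t-\tau>0$. In particular $\min(s,t)=(g+v)/2>0$, so $s,t\ge1$. Apply \eqref{disc} with $\ell=\lceil v/2\rceil$. Since $e^\ell\le e2^{s+t}/\sqrt d$, the first term contributes at most $e\sqrt d\sum\alpha_s\beta_t\le16e\sqrt d$. Since $2^s,2^t<2\sqrt n$, the term $1+Z$ contributes at most $16(1+Z)$.

For the middle term, put $\alpha_s'=\max(\alpha_s,2^{-s})$, so that $\sum_{s\ge1}\alpha'_s\le5$. The map $\alpha\mapsto\alpha\log(e4^s/\alpha)$ increases on $(0,4^s]$. Hence
\[
h(I_s)/n\le4^{-s}\alpha_s'\log(e8^s)\le4s\,4^{-s}\alpha'_s .
\]
Also $\min(s,t)\le(1+g)\ell$ and $2^{t-s}s\le2^{|s-t|}\min(s,t)$. Therefore
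\[
\frac{2^{s+t}}{n}\cdot\frac{2h(I_s)}{\ell}\le8\cdot2^{|s-t|}(1+g)\alpha_s'=8\sqrt d\,(1+g)2^{-g}\alpha_s' .
\]
For fixed $s$, the number $g$ takes each positive value in $\tau-\mathbb Z$ at most twice. So these terms sum to at most $C\sqrt d$. The terms with $h(J_t)$ are symmetric. The heavy sum is thus at most $C\sqrt d+16Z$, for all retained pairs $(x,y)$ at once.
\end{proof}

\begin{lem}\label{ls}
Let $A\in\mathcal B(2a)$ have rank at most $r$. Let $(X_k,Z_k)$, $k\le m$, be i.i.d., with (C1), $|Z_k|\le K$, $K\ge2a$ and $\E[Z\mid X]=(A+R)(X)$. Let $\wh B$ solve \eqref{LS} with responses $Z_k$ and penalty $\lambda=C_1K\sqrt{n/(n_1n_2m)}$, where $C_1$ is a sufficiently large constant. Then for every $x>0$, with probability at least $1-e^{-x}$,
\[
\|\wh B-A\|_\Pi\le C\Big(\|R\|_\Pi+K\sqrt{\frac{rn+x}{m}}\Big).
\]
\end{lem}

\begin{proof}
The error is at most $2K$, so we may assume $m\ge n$. Let $\eta=C_2\{\|R\|_\Pi+K\sqrt{(rn+x)/m}\}$, with $C_2$ chosen below. Define
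\[
\mathcal D=\{D:A+D\in\mathcal B(2a),\ \|D\|_\Pi^2+\lambda\|D\|_*\le\eta^2\}
\]
and $\ell_D=(Z-A(X)-D(X))^2-(Z-A(X))^2$. Let $\E_m$ be the sample mean and $U=\sup_{\mathcal D}(\E-\E_m)\ell_D$. On its range, $\ell_D$ is a $4K$-Lipschitz function of $D(X)$. Hence $|\ell_D|\le8K^2$ and $\E\ell_D^2\le16K^2\eta^2$.

Apply Lemma \ref{trim} with independent random signs $\zeta_k$. For $D\in\mathcal D$, the inner product $\langle S,D\rangle$ is at most $\|S'\|\eta^2/\lambda$ plus $2K$ times the number of deleted observations. Symmetrization and the contraction inequality \cite{LT} give
\[
\E U\le\frac{8K}{m}\Big(\frac{C\sqrt d\,\eta^2}{\lambda}+2Kn\Big)\le\frac{\eta^2}{8}+\frac{16K^2n}{m},
\]
provided $C_1$ is large enough. For a class of functions bounded by $b_0$, with variances at most $v$, Bousquet's inequality \cite{Bousquet} gives $U\le2\E U+C\sqrt{vx/m}+Cb_0x/m$ with probability at least $1-e^{-x}$. For large $C_2$ we thus have $U\le\eta^2/2$ with this probability.

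Work on this event, and suppose $\wh B-A\notin\mathcal D$. Then some multiple $D=t(\wh B-A)$ with $0<t<1$ has $\|D\|_\Pi^2+\lambda\|D\|_*=\eta^2$. By convexity of the objective,
\[
\E_m\ell_D\le\lambda(\|A\|_*-\|A+D\|_*).
\]
Let $D''$ be the part of $D$ orthogonal to both the row space and the column space of $A$, and let $D'=D-D''$. Then $\|A+D''\|_*=\|A\|_*+\|D''\|_*$ and $\|D'\|_*\le\sqrt{2r}\|D\|_F$. It follows that
\[
\|A\|_*-\|A+D\|_*\le2\sqrt{2r}\|D\|_F-\|D\|_* .
\]
Also $\E\ell_D\ge\|D\|_\Pi^2-2\eta\|R\|_\Pi$ and $\|D\|_F\le\eta\sqrt{n_1n_2/\underline c}$. Together these give
\[
\eta^2\le\eta^2/2+2\eta\|R\|_\Pi+CK\eta\sqrt{rn/m},
\]
which is false for large $C_2$. So $\wh B-A\in\mathcal D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (C1) the norms $\|\cdot\|_\Pi$ and $\|\cdot\|_\av$ are equivalent. Write $L_t=L_t(Q)$ and $\delta=\sqrt{(rn+x)/N}$. Let $e_0=\|\wh B^{(0)}-A_\star\|_\Pi$, and $e_t=\|\wh B^{(t)}-A_\circ\|_\Pi$ for $t\ge1$.

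(i) In round $t$, condition on the earlier batches and put $x_t=x+T-t$. Apply Lemma \ref{key}, in which the minimum over $c$ is at most $e_{t-1}$. Then condition on the calibration batch, and apply Lemma \ref{ls} to $A_\circ$ with $K=324p_tb$. This fixes $C_\lambda=324C_1$. Outside an event of probability $\sum_t2e^{-x_t}\le4e^{-x}$, we have for all $t$
\[
e_t\le C_03^{-p_t}e_{t-1}+C_0p_tb\sqrt{(rn+x_t)/m_t},
\]
where $C_0\ge1$ does not depend on the orders $p_t$.

Take $\kappa=1+\log(4C_0)$. Then $C_03^{-p_t}\le e^{-L_t}/4\le1/(4L_{t-1})$. Moreover $m_t\ge2^{t-T-4}N$ and $rn+x_t\le2^{T-t}(rn+x)$. Hence
\begin{equation}\label{rec}
e_t\le\frac{e_{t-1}}{4L_{t-1}}+CL_t\,2^{T-t}b\delta .
\end{equation}
Since $L_t\ge1$, the ratios $y_t=e_t/L_t$ satisfy $y_t\le y_{t-1}/4+C2^{T-t}b\delta$. Summing gives $y_{T-1}\le e_0/Q+4Cb\delta$. One more use of \eqref{rec}, with $t=T$, gives $e_T\le e_0/Q+2CL_Tb\delta$.

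(ii) Condition on $\wh B^{(T)}$, and put $z=\sqrt{x/N}$. We show that, with probability at least $1-2e^{-x}$,
\begin{equation}\label{median}
\|\wh A^{(T)}-A_\star\|_\Pi\le C\nu^2(e_T+bz).
\end{equation}
The left side is at most $2a$, so we may assume $z\le1/8$. Let $\Delta=A_\circ-\wh B^{(T)}$. The residuals are independent copies of $\mu_\star+\xi$, where $\xi=\epsilon+\Delta(X)$.

The upper bound in (C3) holds for all real $u$, because $\nu\ge1$. For $0\le u\le\sigma$ and $y\in\R$, treating the cases $|y|\le u$ and $|y|>u$ separately gives
\begin{equation}\label{cdf}
\min\Big\{F(u-|y|)-\frac12,\ \frac12-F(-u+|y|)\Big\}\ge\frac{u}{\nu\sigma}-\frac{\nu|y|}{\sigma}.
\end{equation}
Let $u_0=\nu^2e_T+\nu\sigma z$. If $u_0\le\sigma$, take $u=u_0$ and average \eqref{cdf} over $y=\Delta(X)$. This gives
\begin{equation}\label{tails}
\Pr(\xi>u)\le\tfrac12-z,\qquad \Pr(\xi<-u)\le\tfrac12-z .
\end{equation}
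If $u_0>\sigma$, take $u=\sigma+4e_T$. Then (C2) and Chebyshev's inequality give $\Pr(|\xi|>u)\le1/4+1/16$, so \eqref{tails} holds again. In both cases $u\le u_0+4e_T$.

At least $N/2$ residuals are used. By \eqref{tails} and Hoeffding's inequality, $|\wh c-\mu_\star|\le u$ with probability at least $1-2e^{-x}$. Clipping does not increase the error, so \eqref{median} follows. Combining it with (i) proves (ii).
\end{proof}

\begin{lem}\label{svd}
Let $A\in\mathcal B(a')$ have rank at most $r$, and let $s\ge2r$. Apply the spectral step, with clipping level $a'$, to $m$ i.i.d.\ pairs. Suppose that $|\zeta_k|\le K$, $K\ge a'$, the entry probabilities are at most $\overline c/(n_1n_2)$, and $\E M=A+R$. Then the output $\wh B$ satisfies
\[
\E\|\wh B-A\|_\av\le\Big(1+2\sqrt{\frac r{s-r}}\Big)\|R\|_\av+CK\sqrt{\frac{sn}{m}} .
\]
\end{lem}

\begin{proof}
Again we may assume $m\ge n$. Let primes denote deletion of the trimmed rows and columns, and write $M'=A'+R'+E'$. Lemma \ref{trim} gives
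\[
\E\|E'\|\le CK\sqrt{n_1n_2n/m},\qquad \E\|A-A'\|_\av\le a'\sqrt{n/m}.
\]
Let $P_0$ be the projector onto the row space of $A'$. Since $A'=(M'-R'-E')P_0$,
\[
PM'-A'=\{PR'+(I-P)R'P_0\}+PE'+(I-P)E'P_0-(I-P)M'P_0 .
\]
The two terms in braces are orthogonal, and their sum has Frobenius norm at most $\|R\|_F$. The ranks of $P$ and $P_0$ are at most $2s$ and $r$. Therefore
\[
\|PM'-A'\|_F\le\|R\|_F+(\sqrt{2s}+\sqrt r)\|E'\|+\sqrt r\,\|(I-P)M'\| .
\]
Write $\sigma_j(\cdot)$ for the $j$-th singular value. For $2\le s\le\min(n_1,n_2)/2$, Theorem 1.2 of \cite{HMT} states that
\[
\E_\Omega\|(I-P)M'\|\le\Big[1+4\sqrt{\frac{2\min(n_1,n_2)}{s-1}}\Big]^{1/(2q+1)}\sigma_{s+1}(M').
\]
For our $q$ this is at most $2\sigma_{s+1}(M')$. For larger $s$ we have $(I-P)M'=0$. Finally, Weyl's inequality gives
\[
\sigma_{s+1}(M')\le\sigma_{s-r+1}(R')+\|E'\|\le\|R\|_F/\sqrt{s-r}+\|E'\| .
\]
Combine these bounds and divide by $\sqrt{n_1n_2}$. Clipping does not increase the distance to $A$.
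\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}]
(i) Start from zero. In each round use $s=2(r+1)$, clipping level $2a$, and $\zeta_k=\wt Y_k/(n_1n_2\pi_{ij})$ when $X_k$ selects $(i,j)$. Given the earlier batches and the calibration batch, $\E M=A_\circ+R$ with $R$ as in Lemma \ref{key}, and $|\zeta_k|\le324p_tb/\underline c$. Lemmas \ref{key} and \ref{svd} give
\[
\E e_t\le C_03^{-p_t}\E e_{t-1}+C_0p_tb\sqrt{rn/m_t}.
\]
Take $p_t=\lceil\kappa L_t(Q)\rceil$ with $\kappa=1+\log(4C_0)$. The argument following \eqref{rec} yields $\E e_T\le a/Q+CbL_T(Q)\sqrt{rn/N}$. Integrating the tail bound \eqref{median} gives the error bound.

The pseudo data and the median cost $O(N(r+\log N))$ operations. The spectral steps cost $O((N+Tn)r\log n+Tnr^2)$. Since $T\le\log^*Q=O(N/(rn))$, the total is $O(Nr\log N)$.

(ii) Put
\[
\vartheta=\frac{\underline c\gamma}{\overline c\,\Gamma},\qquad \rho=1-\vartheta/2,\qquad s=\lceil17r/\vartheta^2\rceil .
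\]
Let $T\ge0$ be the least integer with $(1-\rho)\rho^TN<sn$. Use disjoint batches of sizes $m_t=\lfloor(1-\rho)\rho^{T-t}N\rfloor$ for $t=1,\dots,T$. Then $m_t\ge sn$ and $\sum_t m_t\le N$.

Start from zero. Given the current estimate $B\in\mathcal B(a)$, toss a fair coin for each observation $(X,Y)$ of the next batch. According to the result, form the pair
\[
\big(X',\,2B(X')\big)\qquad\text{or}\qquad\Big(X,\ \frac{1-2\,\mathbb I[Y\le B(X)]}{\overline c\,\Gamma}\Big),
\]
where $X'$ selects an independent uniform entry. Apply the spectral step to these pairs, with clipping level $a$. Let $\wh A$ be the last estimate.

The entry probabilities of the pairs are at most $\overline c/(n_1n_2)$, and we may take $K=2a+1/\Gamma$. Given $B$,
\[
\E M_{ij}=B_{ij}-\frac{n_1n_2\pi_{ij}}{\overline c\,\Gamma}\Big\{F_{ij}(B_{ij}-A_{\star,ij})-\frac12\Big\}.
\]
By (C1) and (C4), $|\E M_{ij}-A_{\star,ij}|\le(1-\vartheta)|B_{ij}-A_{\star,ij}|$. Our choice of $s$ gives $(1+2\sqrt{r/(s-r)})(1-\vartheta)\le\rho$. Iterating Lemma \ref{svd},
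\[
\E\|\wh A-A_\star\|_\av\le\rho^Ta+CK\sum_{t=1}^T\rho^{T-t}\sqrt{\frac{sn}{m_t}}\le\rho^Ta+C'K\sqrt{\frac{rn}{N}}\sum_{j\ge0}\rho^{j/2}.
\]
The definition of $T$ gives $\rho^T\le\rho^{T/2}\le C'\sqrt{rn/N}$, which proves the bound. Since $m_t\ge sn$, round $t$ costs $O(m_ts\log n)$ operations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
Let $n_1=n_2$ be a perfect square, let the sampling be uniform, and let $a=1$. Let the noise be centered Cauchy, scaled so that its density has $f(0)=2$. Let $A_\star$ equal one on the first $\sqrt{n_1}$ rows and zero elsewhere, and take $\wh A_0=0$.

The initial error is $a_N=\|A_\star\|_F=n_1^{3/4}$, so $a_N/n_1\to0$. For one refinement, the bound of \cite{LMW} is of the order of \eqref{old} plus $a_N^4/n_1^4=1/n_1$. It is therefore $O(\log n_1/n_1)$.

The kernel is bounded, has compact support and integrates to one. The bandwidth is $h\asymp n_1^{-1/4}$, and the residuals have density $(1-n_1^{-1/2})f(u)+n_1^{-1/2}f(u-1)$. So $\wh f(0)$ has mean tending to $2$ and variance $O(1/(Nh))$. With probability tending to one, all responses $\wt Y_k$ in \eqref{newton} therefore satisfy $|\wt Y_k|\le1/2$. Also, with probability tending to one, the set $\mathcal K$ of observations in the first $\sqrt{n_1}$ rows has $|\mathcal K|\ge n_1^{3/2}/2$.

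Multiply these rows of the minimizer $\wh A$ by $t\in[0,1]$. The result is feasible and its nuclear norm is no larger, so its squared loss is no smaller. Differentiating at $t=1$ gives
\[
\sum_{\mathcal K}\wh A(X_k)^2\le\sum_{\mathcal K}\wt Y_k\wh A(X_k).
\]
Hence the root mean square of $\wh A(X_k)$ over $\mathcal K$ is at most $1/2$. Let $W_{ij}$ be the observation counts in these rows. By the Cauchy--Schwarz inequality,
\[
\frac{n_1^{3/2}}4\le\sum_{\mathcal K}\{1-\wh A(X_k)\}\le\Big(\sum W_{ij}^2\Big)^{1/2}\|\wh A-A_\star\|_F .
\]
Since $\E W_{ij}^2\le2$, we have $\sum W_{ij}^2\le8n_1^{3/2}$ with probability at least $3/4$. On the intersection of these events, $\|\wh A-A_\star\|_F^2\ge n_1^{3/2}/128$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
The density $f$ has Fourier transform $(1-|\omega|)_+$, which is supported in $[-1,1]$. Bernstein's inequality for band-limited functions gives $\|f^{(j)}\|_{L^1}\le\|f\|_{L^1}=1$. So $g(\theta)=\E\psi(\theta+\epsilon)-\theta-c$ satisfies $|g^{(j)}|\le K$ for $j\ge2$.

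Since $g(-K-1)-g(K+1)\ge2$, there is $y\in\{\pm(K+1)\}$ with $|g(y)|\ge1$. Interpolate $g$ at $j=\lceil e^2(K+2)\rceil$ equally spaced points from $-1$ to $1$. The remainder at $y$ is at most $K(K+2)^j/j!\le Ke^{-j}\le1/2$. By Lagrange's formula, the interpolating polynomial has modulus at $y$ at most
\[
\rho\sum_{l=0}^{j-1}\frac{\{(K+2)(j-1)/2\}^{j-1}}{l!\,(j-1-l)!}=\rho\,\frac{\{(K+2)(j-1)\}^{j-1}}{(j-1)!}\le\rho\,\{e(K+2)\}^{j-1}.
\]
This must be at least $1/2$, and $j-1\le e^2(K+2)$.
\end{proof}

\end{document}
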